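# The Smallest Tame Parametric Models for $A_n$: Towers of Exponentials and a Zero–One Law

Claude

*Autonomous unpublished manuscript*

SUMMARY

Hill's predictive rule $A_n$ is proved to hold exactly for independent sampling from an iterated lognormal family with $n$ parameters, under a finitely additive prior. No tame (o-minimal) family with fewer than $n$ parameters yields $A_n$, whatever the prior. For $n\geq3$ the family uses $n-2$ exponentials, and this too is the minimum among elementary formulae. Both lower bounds come from a zero–one law that characterizes $A_n$ on tame events. The construction also gives a fully exchangeable, finitely additive process that satisfies $A_n$ for every $n$ and has predictive densities instead of adherent masses.

*Keywords*: CONFORMAL PREDICTION; FIDUCIAL INFERENCE; FINITE ADDITIVITY; O-MINIMAL STRUCTURES

## 1. INTRODUCTION

Suppose that $n$ distinct real values have been observed from a population about which almost nothing is known. They cut the line into open intervals $I_0,\ldots,I_n$, numbered from left to right. The assumption $A_n$ of Hill (1968, 1993) has three parts.

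(a) The observations, including the next one, are exchangeable.

(b) They are distinct with probability 1.

(c) Conditionally on the first $n$ values, each $I_j$ has probability $1/(n+1)$ of containing the next.

The rule is the predictive form of the fiducial argument of Fisher (1939), which gives a uniform joint distribution to the population masses of the intervals; see also Dempster (1963). It is now familiar as the simplest case of conformal prediction (Vovk *et al.*, 2005), and its relation to Bayesian inference is still under discussion (Datta *et al.*, 2025). Before the data are seen, the probability $1/(n+1)$ follows from (a) and (b). The content of (c) is that seeing the data does not change it.

Hill (1968) showed that no countably additive distribution satisfies $A_n$, and Lane and Sudderth (1978) showed that some finitely additive distributions do. For $n\leq2$ there is a classical sampling model, the normal family with flat priors for location and log-scale (Jeffreys (1961), p. 171). Hill (1993) set out to explain how ordinary statistical models can produce $A_n$ for larger $n$. In his nested splitting process, each observation either comes from a diffuse distribution or adheres to an earlier observation. This satisfies (c) for all $n$, but it is exchangeable only in the weak sense that its joint distribution functions are symmetric. He left open whether an essentially different model gives $A_n$ exactly.

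Bissiri *et al.* (2026) spread the mass uniformly within each interval and obtained an asymptotically exchangeable process. The work closest to ours, however, is that of Jakobsen (2015) and Gravin *et al.* (2023). They constructed random finite sets of integers in which the rank of a deleted element can hardly be guessed from the others, and proved that the integers must be as large as a tower of exponentials. Their recursion, which passes from numbers to the logarithms of their differences, is used in Theorem 1 and in part (a) of Theorem 5. Their results concern the size of the numbers in a finite set. Our concern is independent sampling from a fixed parametric family, and how complicated that family must be.

In Section 2 we give a family with $n$ parameters that yields $A_n$, and indeed Fisher's whole fiducial distribution, and we use it to answer Hill's question. In Section 3 we prove that $n$ parameters are necessary in every *tame* family. This class includes all families whose distribution functions can be written finitely in terms of algebraic operations, exponentials, logarithms and the normal integral. We also prove that the iterated exponentials in our family cannot be avoided. Section 4 treats multivariate data.

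The priors are finitely additive, but the theorems have a countably additive reading. With $n$ parameters, proper priors can bring $A_n$ within any prescribed error in total variation. In a tame family with fewer, the error is bounded away from 0 over all priors. We make no claim about the formal use of Bayes's theorem with an improper density.

## 2. TOWER MODELS

Let $W_m=\{x\in\mathbb R^m:x_1<\cdots<x_m\}$, with $W_0$ a single point. Functions of one variable, including addition of a scalar, are applied to vectors coordinatewise.

A *model* is a measurable family $\{F_\theta:\theta\in\Theta\}$ of continuous distribution functions. Under $P_\theta$ the observations $X_1,X_2,\ldots$ are independent with distribution function $F_\theta$. Let $\mathbf X\in W_n$ consist of the ordered values of the first $n$, let $J$ be the index of the interval containing $X_{n+1}$, and put $\mathbf U=F_\theta(\mathbf X)$. Under every $P_\theta$, the vector $\mathbf U$ is uniform on $W_n\cap(0,1)^n$. With $U_0=0$ and $U_{n+1}=1$,

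$$P_\theta(J=j\mid \mathbf X)=U_{j+1}-U_j. \tag{1}$$

A *prior* is a finitely additive probability $\pi$ on the measurable subsets of $\Theta$, and we write $\Pr=\int P_\theta\,\pi(\mathrm d\theta)$. Parts (a) and (b) of $A_n$ are then automatic. Moreover the exchangeability is *full*: permutations preserve the probability of every Borel event in finitely many observations.

*Definition 1.* A prior *yields $A_n$* if, for all $j$ and all Borel $D\subset W_n$,

$$\Pr(\mathbf X\in D,\ J=j)=\Pr(\mathbf X\in D)/(n+1). \tag{2}$$

It *yields Fisher's distribution* if, for all Borel $D$ and $E$,

$$\Pr(\mathbf X\in D,\ \mathbf U\in E)=\Pr(\mathbf X\in D)\Pr(\mathbf U\in E). \tag{3}$$

By (1), a set $D$ that satisfies (3) for all $E$ also satisfies (2).

To motivate the construction, take three observations from $\mu+\sigma_1\exp(\sigma_2Z)$, with $\sigma_2$ very large. A diffuse $\mu$ conceals the information in the smallest observation, and a diffuse $\log\sigma_1$ conceals that in the first spacing. What remains is the ratio of the spacings. Its logarithm is nearly $\sigma_2(Z_{(3)}-Z_{(2)})$, which is concealed by a diffuse $\log\sigma_2$. Each further exponential deals with one more observation.

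*Definition 2.* Let $Z$ be standard normal. The *tower models* of orders 1 and 2 are $X=\mu+Z$ and $X=\mu+\sigma_1Z$. For $n\geq3$ the tower model of order $n$ is

$$X=\mu+\sigma_1\exp(\sigma_2\exp(\cdots\exp(\sigma_{n-1}Z)\cdots)),\qquad \sigma_i>0, \tag{4}$$

with $n-2$ exponentials. Put $a_1=\mu$ and $a_{i+1}=\log\sigma_i$. For positive integers $L=(L_1,\ldots,L_n)$, let $\Pi_L$ make the $a_i$ independent and uniform on $[0,L_i]$. The *tower prior* is

$$\pi(B)=\mathop{\mathrm{Lim}}_{L_n\to\infty}\cdots\mathop{\mathrm{Lim}}_{L_1\to\infty}\Pi_L(B),$$

where Lim is a Banach limit and $L_1$ goes to infinity first.

Write $\mathrm{tv}(Y,Y')$ for the total variation distance between the distributions of $Y$ and $Y'$. We need the following standard fact.

**Lemma 1.** Let $G_t,G:\mathbb R^m\to\mathbb R^m$ be continuously differentiable. Suppose that $G_t\to G$ and $DG_t\to DG$ uniformly on compact sets, and that $\det DG\neq0$ almost everywhere. If $A$ has a density, then $\mathrm{tv}\{G_t(A),G(A)\}\to0$.

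*Proof.* Taking images of measures is linear and does not increase total variation. By approximation and a partition of unity, we may therefore suppose that the density is continuous, with compact support in an open ball $B$ on whose closure $\|C^{-1}DG-I\|<\frac12$ for some invertible matrix $C$. The same inequality holds for $G_t$ when $t$ is large. These maps are then diffeomorphisms of $B$ onto open sets, and $G_t^{-1}(y)\to G^{-1}(y)$ for each $y\in G(B)$. By change of variables the image densities converge on $G(B)$, and Scheffé's lemma completes the proof. ∎

**Theorem 1.** In the tower model of order $n$, the tower prior yields Fisher's distribution and $A_m$ at every sample size $m\leq n$. More precisely, at each such size let $\varepsilon_L$ be the total variation distance, under $\Pi_L$, between the distribution of $(\mathbf X,\mathbf U)$ and the product of its marginals. Then

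$$\limsup_{L_n\to\infty}\cdots\limsup_{L_1\to\infty}\varepsilon_L=0.$$

*Proof.* Write the model as $X=T(a;Z)$, and let $a$ have distribution $\Pi_L$. We shall prove that, for all $z,z'\in W_n$,

$$\limsup_{L_n\to\infty}\cdots\limsup_{L_1\to\infty}\mathrm{tv}\{T(a;z),T(a;z')\}=0. \tag{5}$$

The same then holds for $z,z'\in W_m$, by appending coordinates. Now $\mathbf X=T(a;\mathbf Z)$ and $\mathbf U=\Phi(\mathbf Z)$, where $\mathbf Z$ is an ordered normal sample independent of $a$. Hence $\varepsilon_L$ is at most the average of the distance in (5) over two independent copies of $\mathbf Z$. The theorem follows from (5) by $n$ applications of Fatou's lemma for upper limits.

For $y\in W_m$ define

$$\Lambda y=(\log(y_2-y_1),\ldots,\log(y_m-y_1))\in W_{m-1}.$$

The map $y\mapsto(y_1,\Lambda y)$ is a diffeomorphism. For scalar $s$ we have $\Lambda(s+y)=\Lambda y$ and $\Lambda(\mathrm e^sy)=s+\Lambda y$. If $A$ is uniform on $[0,l]$ and independent of a random $Y\in W_m$, then

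$$\mathrm{tv}\{(A+Y_1,\Lambda Y),(A,\Lambda Y)\}\leq E\min(1,|Y_1|/l).$$

For two such vectors $Y$ and $Y'$, whose distributions do not depend on $l$, it follows that

$$\limsup_{l\to\infty}\mathrm{tv}(A+Y,A+Y')\leq \mathrm{tv}(\Lambda Y,\Lambda Y'). \tag{6}$$

This proves (5) for $n=1$.

For $n\geq2$ write $T=a_1+\mathrm e^{a_2}V_n$, where

$$V_2(z)=z,\qquad V_n(a_3,\ldots,a_n;z)=\exp\{\mathrm e^{a_3}V_{n-1}(a_4,\ldots,a_n;z)\}.$$

For $z\in W_n$ put $\Psi_n^z=\Lambda\Lambda V_n(\cdot\,;z)$. This is an analytic map from $\mathbb R^{n-2}$ to itself. Two applications of (6) give

$$\limsup_{L_2\to\infty}\limsup_{L_1\to\infty}\mathrm{tv}\{T(a;z),T(a;z')\}\leq\mathrm{tv}(\Psi_n^z,\Psi_n^{z'}), \tag{7}$$

with the maps on the right evaluated at the random parameters. For $n=2$ the right-hand side is 0.

Let $n\geq3$. Put $b=(a_4,\ldots,a_n)$, $\sigma=\mathrm e^{a_3}$, $v_i=V_{n-1}(b;z_i)$ and $z^-=(z_2,\ldots,z_n)$. The coordinates of $\Lambda V_n$ are

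$$\sigma\left[v_i+\sigma^{-1}\log\{1-\mathrm e^{-\sigma(v_i-v_1)}\}\right],\qquad i=2,\ldots,n.$$

Consequently

$$\Psi_n^z(a_3,b)=G^z(a_3,b)+R(a_3,b),\qquad G^z(a_3,b)=a_3+\Lambda V_{n-1}(b;z^-), \tag{8}$$

where $R$ and its first derivatives tend to 0 as $a_3\to\infty$, uniformly for $b$ in compact sets.

We show by induction that $G^z$ and $\Psi_n^z$ have non-zero Jacobian almost everywhere. The diffeomorphism $y\mapsto(y_1,\Lambda y)$ turns $G^z$ into a map of the form $(a_3+h(b),\Psi_{n-1}^{z^-}(b))$. The assertion for $G^z$ is therefore trivial when $n=3$, and otherwise follows from that for $\Psi_{n-1}^{z^-}$. Since $DG^z$ does not depend on $a_3$, equation (8) shows that the Jacobian of $\Psi_n^z$ is non-zero somewhere. Being analytic, it is non-zero almost everywhere.

Fix $L_4,\ldots,L_n$. As the integer $t$ tends to infinity, the maps $(s,b)\mapsto\Psi_n^z(t+s,b)-t$ converge to $G^z$ as required in Lemma 1. Thus $\mathrm{tv}(\Psi_n^z,G^z)\to0$ when $a_3$ is uniform on $[t,t+1]$. Averaging over $t$ gives the same conclusion when $a_3$ is uniform on $[0,L_3]$ and $L_3\to\infty$. Applying (6) to $G^z$ and $G^{z'}$, we obtain

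$$\limsup_{L_3\to\infty}\mathrm{tv}(\Psi_n^z,\Psi_n^{z'})\leq\mathrm{tv}(\Psi_{n-1}^{z^-},\Psi_{n-1}^{z'^-}).$$

Repetition with $L_4,\ldots,L_n$ leads to $\Psi_2$, which is constant. With (7), this proves (5). ∎

Thus the three-parameter lognormal family stands to $A_3$ as the normal family stands to $A_2$.

These models differ from the nested splitting process, which is not fully exchangeable. In that process, the probability that the first three observations have range less than 1 and closest pair $\{X_1,X_3\}$ is $\frac12\times\frac13$. With closest pair $\{X_1,X_2\}$ the probability is 0. The splitting process does, however, handle all $n$ at once, and it is generated sequentially by conditional distributions defined for all untied data. Both features can be had without splitting.

**Theorem 2.** There is a process $X_1,X_2,\ldots$ with the following properties.

(a) $X_1$ has a finitely additive distribution.

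(b) For every $n\geq1$ and all distinct $x_1,\ldots,x_n$, the conditional distribution of $X_{n+1}$ is countably additive, has a density, and gives probability $1/(n+1)$ to each $I_j$.

(c) The joint distributions, defined by iterated integration, are fully exchangeable.

*Proof.* By Theorem 1, the tower model of order $k$ has a proper prior whose law $P_k$ for the observations has the following property. For each $n\leq k$, the expected total variation distance between the conditional distribution of $J$ given $X_1,\ldots,X_n$ and the uniform distribution is at most $1/k$. Translation preserves this. We may therefore arrange that $P_k(X_1\in B_k)\geq1-1/k$ for disjoint bounded intervals $B_k$.

Given $x_1,\ldots,x_n$, assign mass $1/(n+1)$ to each $I_j$. If $x_1\in B_k$, spread this mass in proportion to a fixed Borel version of the predictive density of $P_k$. If $x_1$ is in no $B_k$, or that density has no mass in $I_j$, spread it in proportion to the standard normal density. Give $X_1$ the Banach limit of its distributions under the $P_k$. Then (a) and (b) hold.

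When $x_1\in B_k$, the distance between our predictive distribution and that of $P_k$ equals the distance between their probabilities for the intervals. Start our predictive rules from the $P_k$-distribution of $X_1$, and couple them with $P_k$ one step at a time. For $k\geq n$, the first $n+1$ values disagree with probability at most $(n+1)/k$. Hence our process gives every Borel set $B\subset\mathbb R^{n+1}$ the probability $\mathrm{Lim}_k\,P_k(B)$. Each $P_k$ is exchangeable, so (c) follows. ∎

None of these predictive distributions has an adherent mass. In this sense the answer to Hill's question is affirmative.

## 3. A ZERO–ONE LAW AND THE SIZE OF A MODEL

Counting parameters is meaningful only under some regularity condition. For example, a dense curve in the parameter space of (4) gives a one-parameter family that approximates every member of (4) in total variation. The following condition excludes such devices.

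An *o-minimal structure* is a class of subsets of the spaces $\mathbb R^m$ with three properties. It contains the sets defined by polynomial inequalities. It is closed under Boolean operations, products and coordinate projections. Its subsets of the line are the finite unions of points and intervals. Any such structure can be enlarged to one containing the graphs of $\exp$, $\arctan$ and $\Phi$ (Wilkie, 1996; Speissegger, 1999). Fix any structure containing these graphs.

*Definition 3.* A set is *tame* if it belongs to the structure, and a function is tame if its graph is. A *tame model with $d$ parameters* is a model for which $\Theta\subset\mathbb R^d$ and $(\theta,x)\mapsto F_\theta(x)$ is tame.

Anything defined from tame sets by finitely many logical operations and quantifiers over real numbers is tame. The normal, Cauchy, logistic, Weibull and tower models are tame, as are their mixtures with a fixed number of components. We use two known facts.

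(T1) If $S\subset\mathbb R^m\times\mathbb R$ is tame, its sections $S_x\subset\mathbb R$ have a bounded number of connected components (van den Dries (1998), chapter 3).

(T2) If $S\subset\mathbb R^d\times\mathbb R^2$ is tame, there is a constant $C$ such that, for every finite non-empty $B\subset\mathbb R^2$, the intersections $S_\theta\cap B$ with $\theta\in\mathbb R^d$ number at most $C|B|^d$ (Aschenbrenner *et al.* (2016), theorem 1.1).

A fixed threshold helps in guessing which of two numbers is the larger whenever it falls between them (Cover, 1987). The next lemma obtains such thresholds from an arbitrary tame classification of the data. Let $\mathbf X'$ be the ordered values of a second, independent sample of size $n$ from the same distribution.

**Lemma 2.** Let $c$ be a tame function on $W_n$ with finitely many values. There is a tame function $g(x,j)$, with finitely many values and with $\sum_{j=0}^ng(x,j)=0$ for all $x$, such that under every continuous distribution

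$$E\,g(\mathbf X,J)\geq\frac{P\{c(\mathbf X)\neq c(\mathbf X')\}}{n(n+1)}.$$

*Proof.* Put $x_0=-\infty$ and $x_{n+1}=\infty$. For $1\leq i\leq n$, let $B_i(x)$ be the set of points in $(x_{i-1},x_{i+1})$ at which

$$y\mapsto c(x_1,\ldots,x_{i-1},y,x_{i+1},\ldots,x_n)$$

is not locally constant. This set does not depend on $x_i$, and by (T1) its size is bounded. Define

$$N_i(x)=\#\{y\in B_i(x):y<x_i\}+\#\{y\in B_i(x):y\leq x_i\},$$

with $N_0=N_{n+1}=0$. Put $g(x,j)=N_{j+1}(x)-N_j(x)$. This function is tame, has finitely many values and sums to 0 over $j$.

Let $s_0<\cdots<s_n$ be the ordered values of $X_1,\ldots,X_{n+1}$, and let $s^j$ be the vector left when $s_j$ is deleted. Given these values, $J$ is uniform and $\mathbf X=s^J$. The conditional expectation of $g(\mathbf X,J)$ is therefore

$$\frac1{n+1}\sum_{j=0}^ng(s^j,j)=\frac1{n+1}\sum_{i=1}^n\{N_i(s^{i-1})-N_i(s^i)\}.$$

The vectors $s^{i-1}$ and $s^i$ differ only in coordinate $i$, where their values are $s_i$ and $s_{i-1}$ respectively. Every term on the right is thus non-negative. If $c(s^{i-1})\neq c(s^i)$, then $B_i$ meets $[s_{i-1},s_i]$ and the term is at least 1. Hence $E\,g(\mathbf X,J)\geq P(H)/(n+1)$, where $H$ is the event that $c(s^0),\ldots,c(s^n)$ are not all equal.

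Finally, replace the observations of the first sample by those of the second, one at a time. Two consecutive samples in this chain arise by deletion from a common sample of size $n+1$. Therefore

$$P\{c(\mathbf X)\neq c(\mathbf X')\}\leq nP(H), \tag{9}$$

which completes the proof. ∎

Write $p_\theta(D)=P_\theta(\mathbf X\in D)$.

**Theorem 3.** For any model, tame or not, and any prior $\pi$, the following are equivalent.

(a) Equation (2) holds for every tame $D$ and every $j$.

(b) For every tame $D$,

$$\int p_\theta(D)\{1-p_\theta(D)\}\,\pi(\mathrm d\theta)=0. \tag{10}$$

(c) Equation (3) holds for every tame $D$ and every Borel $E$.

A model has such a prior if and only if, for any finitely many tame sets $D$ and any $\epsilon>0$, some $\theta$ puts each $p_\theta(D)$ within $\epsilon$ of 0 or 1.

*Proof.* Assume (a), and apply Lemma 2 to the indicator of $D$. Each $g(\cdot,j)$ is a finite linear combination of indicators of tame sets, so $g(\mathbf X,J)$ has expectation 0 under $\Pr$. Since

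$$P_\theta\{c(\mathbf X)\neq c(\mathbf X')\}=2p_\theta(D)\{1-p_\theta(D)\},$$

this proves (b).

An indicator with mean $p$ has covariance at most $p(1-p)$ in absolute value with any other indicator. As $P_\theta(\mathbf U\in E)$ does not depend on $\theta$, (b) implies (c). By (1), (c) implies (a).

Condition (b) says that each set $\{\theta:\min(p_\theta(D),1-p_\theta(D))\leq\epsilon\}$ has prior probability 1. Any finitely many of these sets then have a common point. Conversely, if they always do, an ultrafilter containing them all defines a prior satisfying (b). ∎

Thus $A_n$ requires the answer to every tame yes-or-no question about the ordered sample to be settled by the population, with no sampling variation.

For example, mixtures of at most $K$ normal distributions cannot yield $A_3$, however large the fixed number $K$ may be. Let $D$ be the event that the second spacing exceeds the first. All three observations come from one component with probability at least $K^{-2}$, and in that case $D$ has probability $\frac12$. So $p_\theta(D)$ is bounded away from 0 and 1.

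We now come to the main result.

**Theorem 4.** For every tame model with $d<n$ parameters there is a tame function $g$, with finitely many values and with $\sum_jg(x,j)=0$ for all $x$, such that

$$E_\theta\,g(\mathbf X,J)\geq\frac1{2n(n+1)}\qquad\text{for every }\theta. \tag{11}$$

No prior for such a model yields $A_n$, even on tame events. Hence the least number of parameters in a tame model that yields $A_n$ is exactly $n$.

*Proof.* Divide $[0,1]$ into $M$ equal intervals, each containing its right endpoint, with 0 assigned to the first. This divides $[0,1]^n$ into $M^n$ cubes. For $x\in W_n$, let $c(x)$ be the collection of cubes that meet

$$\{(F_\theta(x_1),\ldots,F_\theta(x_n)):\theta\in\Theta\}.$$

Then $c$ has finitely many values, and its level sets are tame.

Apply (T2) to $S=\{(\theta,y,q):\theta\in\Theta,\ F_\theta(y)\leq q\}$, with

$$B=\{x_1,\ldots,x_n\}\times\{1/M,2/M,\ldots,1\}.$$

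The set $S_\theta\cap B$ determines the cube containing $F_\theta(x)$. Hence $c(x)$ contains at most $C(nM)^d$ cubes, where $C$ depends on neither $x$ nor $M$. Since $d<n$, we can fix $M$ so that

$$n!\,C(nM)^dM^{-n}\leq\tfrac12.$$

Fix $\theta$. The vector $\mathbf U'=F_\theta(\mathbf X')$ always lies in a cube of $c(\mathbf X')$. If $c(\mathbf X')=c(\mathbf X)$, it therefore lies in a cube of $c(\mathbf X)$. But $\mathbf U'$ is independent of $\mathbf X$ and has density at most $n!$, so this has probability at most $\frac12$. Lemma 2 now gives (11).

A prior satisfying (2) on tame events would give $g(\mathbf X,J)$ expectation 0, contradicting (11). The last assertion follows because the tower model of Theorem 1 is tame and has $n$ parameters. ∎

A forecaster who uses $A_n$ regards $g$ as a fair bet after every sample. By (11), an opponent gains from it at a rate bounded below over the whole model. This is strong inconsistency in the sense of Stone (1976). In particular, no tame model yields $A_n$ for all $n$, even if the prior may change with $n$.

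The example of normal mixtures shows that having many parameters is not enough. We show next that the form of (4) is also forced. Let $Q_\theta$ be the quantile function of $F_\theta$, which is strictly increasing because $F_\theta$ is continuous.

*Definition 4.* A model is *elementary with $r$ transcendental steps* if it has the form $X=T(\theta,Z)$, subject to the following conditions. The variable $Z$ has a fixed density, positive on an open interval and 0 elsewhere, and $T(\theta,\cdot)$ is strictly increasing on that interval. The function $T$ is computed from $z$, constants and the coordinates of $\theta$ by a fixed finite sequence of arithmetic operations, roots, exponentials and logarithms. Exactly $r$ of the steps are exponentials or logarithms. Throughout the interval, denominators are non-zero and arguments of roots and logarithms are positive.

**Theorem 5.** Let $n\geq3$, and suppose that some prior for a model satisfies (2) on tame events.

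(a) For each $\delta\in(0,\frac12)$ there is a sequence $\theta_k$ such that, on $(\delta,1-\delta)$,

$$Q_{\theta_k}=f_0,\qquad f_{j-1}=c_j\pm\exp f_j\quad(j=1,\ldots,n-2). \tag{12}$$

Here the constants $c_j$ and the strictly monotone functions $f_j$ depend on $k$. For every $j\geq1$ and all $u\neq v$, we have $|f_j(u)-f_j(v)|\to\infty$ as $k\to\infty$.

(b) If the model is elementary with $r$ transcendental steps, then $r\geq n-2$, whatever the number of parameters. The tower model attains this bound.

*Proof.* (a) Let $\mathcal D$ be the countable class of sets that have first-order definitions in terms of $0,1,+,\times,<$ and $\exp$. These sets are tame. Enumerate those contained in $W_n$. By Theorem 3, we can choose $\theta_k$ so that $p_{\theta_k}(D)$ is within $2^{-k}$ of 0 or 1 for the first $k$ of them. After passing to a subsequence, each $p_{\theta_k}(D)$ converges.

Let $\mathcal Z$ be the set of values of an infinite sample from the uniform distribution on $(0,1)$. Consider a sequence of strictly monotone functions $f$ on an open interval $I$, with the index $k$ suppressed. Call it *$m$-homogeneous* if, for each $D\subset\mathbb R^m$ in $\mathcal D$,

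$$\lim_k 1_D\{f(u_1),\ldots,f(u_m)\}$$

exists and is the same for all $u_1<\cdots<u_m$ in $\mathcal Z\cap I$. With probability 1, the set $\mathcal Z$ is dense and, by the Borel–Cantelli lemma, the sequence $Q_{\theta_k}$ is $n$-homogeneous. Fix such a $\mathcal Z$.

Suppose that $f$ is $m$-homogeneous with $m\geq3$. Comparison with rational numbers shows that

$$\frac{f(w)-f(v)}{f(v)-f(u)}$$

has a limit $\rho\in[0,\infty]$ that is the same for all $u<v<w$ in $\mathcal Z\cap I$. Take four points, giving successive differences $e_1,e_2,e_3$. If $\rho$ is finite, then $\rho=\lim(e_2+e_3)/e_1=\rho+\rho^2$. Thus $\rho$ is 0 or $\infty$.

If $\rho=\infty$, choose $t\in\mathcal Z\cap I$ near the left end of $I$ and keep the points to its right. If $\rho=0$, choose $t$ near the right end and keep the points to its left. In either case $\log|f-f(t)|$ is strictly monotone and $(m-1)$-homogeneous. Its increments between points of $\mathcal Z$ tend to infinity in absolute value. By monotonicity and density, so do all its increments. Carrying out this step for $m=n,\ldots,3$, always with $t$ outside $[\delta,1-\delta]$, gives (12).

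(b) The argument adapts the use of logarithmic derivatives in the theory of Hardy fields (Rosenlicht, 1983). Regard the $f_j$ as functions of $z$, in which they are analytic. We pass finitely many times to a subsequence and a subinterval, and all limits below are uniform on the interval retained.

Every sequence $h$ considered below belongs to a fixed tame family, indexed by $\theta$ and the $c_j$. By (T1), the number of sign changes of $h''$ is bounded. We may thus suppose that each $h$ is convex or concave. On a smaller interval, $h'$ then lies between the slopes of two fixed chords. This has two consequences.

(i) If $h\to0$, then $h'\to0$.

(ii) If $h$ is monotone and all its increments tend to infinity in absolute value, then $|h'|\to\infty$.

By (ii), $|f_j'|\to\infty$ for $1\leq j\leq n-2$. Also $f_{j-1}'=\pm\mathrm e^{f_j}f_j'$, so $f_0'\neq0$ for large $k$. Define $g_0=f_0'$ and $g_j=g_{j-1}'/g_{j-1}$. We claim that $g_j/f_j'\to1$ for $0\leq j\leq n-2$. Indeed, if $g_{j-1}=f_{j-1}'\mathrm e^{h}$ with $h\to0$, then

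$$g_j=f_j'+f_j''/f_j'+h'=f_j'\{1-(1/f_j')'+h'/f_j'\},$$

and the factor in braces tends to 1 by (i).

It follows that $|g_j|\to\infty$ for $1\leq j\leq n-2$. By (i) again, $g_{j+1}/g_j=-(1/g_j)'\to0$ for $1\leq j\leq n-3$. For an integer vector $\alpha$, put $g^\alpha=g_0^{\alpha_0}\cdots g_{n-3}^{\alpha_{n-3}}$. If $\alpha\neq0$, then

$$\left|(\log|g^\alpha|)'\right|=\Big|\sum_{j=0}^{n-3}\alpha_jg_{j+1}\Big|\to\infty, \tag{13}$$

because the first non-zero term dominates.

Suppose that $r<n-2$. Take the field of quotients of real analytic functions on the final interval, and form its ultrapower along a free ultrafilter on the indices $k$. This is a differential field containing $z$ and the ultrapower $\mathbb R^*$ of the constants. The intermediate results in the computation of $T(\theta_k,z)$ generate a subfield over $\mathbb R^*(z)$. This subfield is closed under differentiation and has transcendence degree at most $r$ over $\mathbb R^*(z)$. It contains the $n-2$ elements $g_0,\ldots,g_{n-3}$, which are therefore algebraically dependent. Thus, for a fixed finite non-empty set $\mathcal A$ and infinitely many $k$,

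$$\sum_{\alpha\in\mathcal A}q_{\alpha,k}(z)\,g^\alpha(z)=0, \tag{14}$$

where the $q_{\alpha,k}$ are non-zero real polynomials of bounded degree.

Along a subsequence, each $q_{\alpha,k}$ divided by its largest absolute coefficient converges to a non-zero polynomial. Choose $|\mathcal A|^2+1$ points at which none of these limits vanishes. For large $k$ all terms of (14) are non-zero at these points. At each point, the two largest in absolute value differ by a factor of at most $|\mathcal A|$.

For infinitely many $k$, the same pair $\alpha\neq\beta$ supplies these two terms at the same two points. The ratio of the values of $q_{\alpha,k}$ at these points is bounded away from 0 and $\infty$ in absolute value, and likewise for $q_{\beta,k}$. Hence the increment of $\log|g^{\alpha-\beta}|$ between the points is bounded. This contradicts (13). ∎

## 4. MULTIVARIATE DATA AND CONCLUSIONS

Now let the observations lie in $\mathbb R^s$, with continuous marginal distributions under each $\theta$. Let $\mathbf X$ be the unordered sample of size $n$. Tame events are now the tame subsets of $(\mathbb R^s)^n$ that are invariant under permutations of the observations. A model is tame if its joint distribution function is tame in the parameter and the observation together.

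A *ranking rule* numbers the points of a set of $n+1$ observations from 0 to $n$, measurably and without regard to their order of arrival. Let $R$ be the number given to $X_{n+1}$, and call the rule tame if $R$ is a tame function of the observations. Conformity scores, with ties broken by the first coordinate, give ranking rules. So do the statistically equivalent blocks of Tukey (1947). Each rule gives a version of $A_n$, with $R$ in place of $J$ in (2). As no rule is distinguished, it is natural to ask that all these versions hold together.

**Theorem 6.** For any model and prior, the following are equivalent.

(a) Equation (2) holds on tame events for every tame ranking rule.

(b) Equation (10) holds for every tame event.

(c) Equation (2) holds on tame events for every ranking rule.

The least number of parameters in a tame model with such a prior is $n$. If these conditions hold with $n\geq2$, and $\tau_\theta$ is Kendall's rank correlation between any two coordinates, then

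$$\int(1-|\tau_\theta|)\,\pi(\mathrm d\theta)=0.$$

*Proof.* Given a tame event $D$, number first those points whose deletion leaves a sample in $D$, and then the others. Within each group use the order of the first coordinate. Then $(n+1)\Pr(\mathbf X\in D,R=0)$ is the probability that some deletion leaves a sample in $D$. Similarly, $(n+1)\Pr(\mathbf X\in D,R=n)$ is the probability that every deletion does. Under (a) these are equal, and the argument for (9) gives (b).

Since $R$ is uniform under each $\theta$, the covariance bound in the proof of Theorem 3 shows that (b) implies (c). Clearly (c) implies (a).

Ranking by the first coordinate and applying Theorem 4 shows that $n$ parameters are needed. They suffice for the model $(Y,\ldots,Y)$, with $Y$ from the tower model, by Theorems 1 and 3.

For the last assertion, let $D_+$ and $D_-$ be the events that all pairs in the sample are concordant, or all discordant, in the two coordinates. Among $N=(n-1)^2+1$ points, some $n$ form a sample of one of these kinds (Erdős and Szekeres, 1935). The larger of $p_\theta(D_+)$ and $p_\theta(D_-)$, say $p$, is therefore at least $\eta=\{2\binom Nn\}^{-1}$. Hence

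$$1-|\tau_\theta|\leq2(1-p)\leq\frac2\eta\sum_{\pm}p_\theta(D_\pm)\{1-p_\theta(D_\pm)\},$$

and (b) completes the proof. ∎

On the line, Theorems 3 and 6 show that $A_n$ for the ordinary rank implies $A_n$, on tame events, for every conformal rank. In higher dimensions, and for $n\geq2$, a version that allows less than perfect rank correlation must favour some ways of ranking the data over others.

In conclusion, Jeffreys's two-parameter derivation of $A_2$ has a counterpart for every $n$. Among tame models the cost is exactly one parameter for each observation. Among elementary models it is exactly one exponential or logarithm for each observation after the second. We have not determined whether a tame model that yields $A_n$ on tame events must also have a prior that yields it on all Borel events. The two counts do not depend on the answer, since the lower bounds assume only the weaker property and the tower model has the stronger.
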